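# The exact strength of a second order condition for stable well-posedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Zhu and Ng showed, under regularity assumptions, that a positive definiteness condition on the Mordukhovich second order subdifferential, weighted by a convex admissible function $\psi$, yields stable well-posedness with modulus $\varphi(t)=\int_0^t\psi$. We prove that for every $\psi$ this modulus is optimal up to constants, even among convex functions on $\mathbb R^2$. Among fully amenable functions on $\mathbb R^n$, $n\ge2$, there is a threshold: $\varphi$ is optimal if $\psi(t)=O(t^3)$ as $t\downarrow0$, and otherwise the condition is equivalent to tilt stability. For prox-regular, subdifferentially continuous functions on $\mathbb R^n$, the condition forces quadratic growth at the minimizer itself, whatever $\psi$ is. For convex functions on an infinite dimensional Hilbert space it gives growth $\varphi$, and in general nothing better.

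*2020 Mathematics Subject Classification.* 90C31, 49K40, 49J52.

*Key words and phrases.* Stable well-posedness, tilt stability, second order subdifferential, quadratic growth, amenable function.

## 1. Introduction

A stability criterion for a minimizer comes with a rate, which tells how far the minimizer can move when the optimality condition is solved with a small error. An error $v$ amounts to replacing the objective $f$ by
$$f_v:=f-\langle v,\cdot\rangle .$$
One would like to know whether the rate supplied by a criterion is the best that it can supply.

Let $f$ be a proper lower semicontinuous function on a real Hilbert space $X$. Following Poliquin and Rockafellar [9], *$\bar x$ is a tilt-stable minimizer of $f$ if, on some ball around $\bar x$ and for all small $v$, the function $f_v$ has a unique minimizer, which is a Lipschitz function of $v$ and equals $\bar x$ for $v=0$.* For prox-regular and subdifferentially continuous functions on $\mathbb R^n$, they characterized this property by the positive definiteness of the second order subdifferential $\partial^2f(\bar x,0)$. Drusvyatskiy and Lewis [2] showed that tilt stability is equivalent to the uniform quadratic growth of Bonnans and Shapiro [1]. Infinite dimensional versions are due to Mordukhovich and Nghia [8].

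Zheng and Ng [13] studied Hölder rates, and Zheng and Zhu [14] studied general ones. A nondecreasing function $\varphi:\mathbb R_+\to\mathbb R_+$ is *admissible* if it vanishes exactly at $0$. *One says that $f$ has stable local well-posedness at $\bar x$ with respect to $\varphi$ ($\varphi$-SLWP) if there are $r,\delta,\tau,\kappa>0$ and $\Theta:B(0,\delta)\to B(\bar x,r)$, with $\Theta(0)=\bar x$, such that*
$$\varphi(\kappa\|x-\Theta(v)\|)\le\tau\big(f_v(x)-f_v(\Theta(v))\big)\qquad\forall (x,v)\in B(\bar x,r)\times B(0,\delta).\tag{1.1}$$
If (1.1) is required only for $v=0$, we say that $f$ has *$\varphi$-growth* at $\bar x$.

For a convex admissible function $\psi$ and $0\in\partial f(\bar x)$, the following condition was introduced in [14].

$(H_\psi)$ *There are $\kappa,r>0$ such that*
$$\kappa\|h\|^2\,\psi'_+\big(d(x,(\partial f)^{-1}(v-h))\big)\le\langle z,h\rangle\tag{1.2}$$
*whenever $(x,v)\in\operatorname{gph}\partial f\cap(B(\bar x,r)\times B(0,r))$, $\|h\|<r$ and $z\in\partial^2f(x,v)(h)$.*

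The next theorem was proved in [14] for convex $f$, and in this form by Zheng, Zhu and Ng [15, Theorem 3.5 and Corollary 3.6]. Its three regularity hypotheses are defined in [15] and hold for all convex functions.

**Theorem 1.1.** *Let $X=\mathbb R^n$. Suppose that at $(\bar x,0)$ the function $f$ is subdifferentially continuous and $\psi$-prox-regular, and that $\partial f$ is $\xi$-D-hypomonotone there for an increasing $\xi$ with $\xi(0+)=0$. Then $(H_\psi)$ implies $\varphi$-SLWP at $\bar x$, where $\varphi(t)=\int_0^t\psi(s)\,ds$.*

Since then, Rockafellar's variational convexity [11] and its second order characterizations by Khanh, Mordukhovich and Phat [6] and Gfrerer [3] have clarified the meaning of positive semidefiniteness and positive definiteness of $\partial^2f$. Condition $(H_\psi)$ lies between these two. We know of no earlier result on the optimality of $\varphi$ in Theorem 1.1 when $\psi'_+(0)=0$. The obvious test function $|x|^{p+1}$ for $\psi(t)=t^p$, $p>1$, is of no help, since it violates (1.2) at $x=v=0$.

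In this paper we first remove the hypomonotonicity hypothesis from Theorem 1.1, and extend its convex case to Hilbert spaces (Proposition 3.1). We then show that for prox-regular, subdifferentially continuous functions on $\mathbb R^n$, every condition $(H_\psi)$ forces quadratic growth at $\bar x$ (Theorem 3.3). For fully amenable functions it even forces tilt stability, unless $\psi(t)=O(t^3)$ (Theorem 3.4).

Three constructions show that the stable modulus nevertheless cannot be improved in general. If $\psi(t)=O(t^3)$, then $\varphi$ is optimal among maxima of three $C^\infty$ convex functions of two variables (Theorem 3.7). For every $\psi$, it is optimal among convex functions on $\mathbb R^2$ (Theorem 3.9). Among convex functions on $\ell^2$, it is optimal even for growth at $\bar x$ (Theorem 3.10). In particular, for $\psi(t)=t^p$ and smooth minimax problems in two or more variables, the best stable growth exponent guaranteed by $(H_\psi)$ is $2$ for $p<3$ and jumps to $p+1$ for $p\ge3$.

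## 2. Preliminaries

We identify $X$ with its dual and write $B(x,r)$ for an open ball. Throughout, $\psi$ is a convex admissible function and
$$\omega:=\psi'_+,\qquad \omega(+\infty):=\sup\omega,\qquad \varphi(t):=\int_0^t\psi(s)\,ds .$$
The function $\omega$ is nondecreasing, right continuous and positive on $(0,\infty)$. By convexity,
$$\psi(t)\le t\omega(t)\le\psi(2t),\qquad t^2\omega(ct)\le\varphi((c+2)t)\qquad(c,t\ge0).\tag{2.1}$$

For an admissible function $\tilde\varphi$, write $\tilde\varphi\preceq\varphi$ if $\tilde\varphi(t)\le C\varphi(Ct)$ for some $C>0$ and all small $t$. In that case $\varphi$-SLWP implies $\tilde\varphi$-SLWP, and likewise for growth. We call $\varphi$ *optimal* in a class of functions if, in that class, $(H_\psi)$ implies the property in question for no $\tilde\varphi\not\preceq\varphi$.

We denote the Fréchet normal cone by $\hat N$. The limiting normal cone $N$ consists of the weak sequential limits of Fréchet normals at points converging in norm. The symbol $\partial f$ denotes the limiting subdifferential, and
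$$\partial^2f(x,v)(h):=\{z:(z,-h)\in N(\operatorname{gph}\partial f,(x,v))\};$$
see [7, 12]. If $f$ is convex on $\mathbb R^n$, then $\langle z,h\rangle\ge0$ for all $z\in\partial^2f(x,v)(h)$ [9, Theorem 2.1].

Our positive results use the following assumption.

**(A)** *The function $f$ is proper and lower semicontinuous, $0\in\partial f(\bar x)$, and either $f$ is convex, or $X=\mathbb R^n$ and $f$ is prox-regular and subdifferentially continuous at $(\bar x,0)$.*

The second alternative means that $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,0)$ in $\operatorname{gph}\partial f$, and that for some $\rho>0$,
$$f(y)\ge f(x)+\langle v,y-x\rangle-\rho\|y-x\|^2$$
for all $y$ near $\bar x$ and all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,0)$. Since $\psi(t)=O(t)$, the hypotheses of Theorem 1.1 imply (A). Under those hypotheses, the graph of the Clarke subdifferential used in [15] agrees with $\operatorname{gph}\partial f$ near $(\bar x,0)$.

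By homogeneity, $(H_\psi)$ makes $\partial^2f(x,v)$ positive semidefinite for $(x,v)$ near $(\bar x,0)$. For prox-regular, subdifferentially continuous functions on $\mathbb R^n$, this is equivalent to variational convexity [6, Section 5 and Remark 2.4]. The next lemma spells out this fact. For convex $f$ it is trivial.

**Lemma 2.1.** *Assume (A) and $(H_\psi)$. There are a proper lower semicontinuous convex function $\hat f$ on $X$ and an open neighborhood $U\times V$ of $(\bar x,0)$ such that $\hat f\le f$ on $U$,*
$$\operatorname{gph}\partial f\cap(U\times V)=\operatorname{gph}\partial\hat f\cap(U\times V),$$
*and $f(x)=\hat f(x)$ for every $(x,v)$ in this set.*

A function $f$ on $\mathbb R^n$ is *fully amenable* at $\bar x\in\operatorname{dom}f$ if $f=\theta\circ G$ near $\bar x$, where $G$ is $C^2$, $\theta$ is proper, convex and piecewise linear-quadratic, and
$$N(\operatorname{dom}\theta,G(\bar x))\cap\ker\nabla G(\bar x)^*=\{0\}.$$
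This covers maxima of finitely many $C^2$ functions, and the essential objectives of $C^2$ nonlinear programs under the Mangasarian–Fromovitz condition. The second subderivative of $f$ is
$$q_{x,v}(h):=\liminf_{t\downarrow0,\ h'\to h}\frac{f(x+th')-f(x)-t\langle v,h'\rangle}{t^2/2}.\tag{2.2}$$
We collect the standard facts that we need about it.

**Lemma 2.2.** *Let $f$ be proper, lower semicontinuous and fully amenable at $\bar x$, with $0\in\partial f(\bar x)$. Then (A) holds, and there is $C>0$ with the following properties for all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,0)$.*

(a) *The set $\partial f(x)$ is a convex polyhedron, and $d(v,\partial f(\bar x))\le C\|x-\bar x\|$.*

(b) *The function $q_{x,v}$ has domain $N(\partial f(x),v)$ and is continuous on it. There are finitely many symmetric matrices $M$ of norm at most $C$ such that each $h$ in this domain satisfies $q_{x,v}(h)=\langle Mh,h\rangle$ for one of them.*

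(c) *The tangent cone to $\operatorname{gph}\partial f$ at $(x,v)$ is $\operatorname{gph}\partial(\frac12q_{x,v})$. Every normal to this cone, at any of its points, belongs to $N(\operatorname{gph}\partial f,(x,v))$.*

*Proof.* Assumption (A) follows from [12, 13.32]. By [12, 10.25], $f$ is fully amenable at $x$ and $\partial f(x)=\nabla G(x)^*\partial\theta(G(x))$, which is a polyhedron. The constraint qualification makes the multiplier sets
$$\{y\in\partial\theta(G(x)):\nabla G(x)^*y=v\}$$
uniformly bounded polytopes. The polyhedral multifunction $\partial\theta$ is upper Lipschitz [10], and (a) follows.

The formula for $q_{x,v}$ in [12, 13.9 and 13.14] gives (b), with the matrices
$$\nabla G(x)^*A\nabla G(x)+\nabla^2\langle y,G\rangle(x).$$
Here $A$ is the Hessian of a piece of $\theta$, and $y$ is a vertex of the multiplier set. Part (c) follows from [12, 13.40 and 6.27]. □

## 3. Main results

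From now on $\bar x=0$ and $f(0)=0$. We begin with the estimate whose optimality is in question. Its proof adapts the Ekeland argument of [14, 15], using weak closedness in place of compactness. The argument for single-valuedness goes back to Kenderov [5].

**Proposition 3.1.** *Assume (A) and $(H_\psi)$. Then $\Theta:=(\partial\hat f)^{-1}$ is single-valued on a ball $B(0,\delta)$,*
$$\kappa\,\psi\big(\tfrac12\|\Theta(v)-\Theta(w)\|\big)\le\|v-w\|\qquad\forall v,w\in B(0,\delta),\tag{3.1}$$
*and $f$ has $\varphi$-SLWP at $0$.*

*Proof.* Put $T=\partial\hat f$, and decrease $r$ so that $B(0,2r)\subset U\cap V$. We claim that if $(x_0,v_0)\in\operatorname{gph}T$, $\|x_0\|<r/2$, $v_0,w\in B(0,r/4)$ and $0<t\le r/2$, then
$$\|v_0-w\|<\kappa\psi(t)\ \Longrightarrow\ d(x_0,T^{-1}(w))\le2t.\tag{3.2}$$

Suppose not. By (2.1) we can choose $\varepsilon$ with $\|v_0-w\|/t<\varepsilon<\kappa\omega(t)$. For small $\eta>0$, Ekeland's principle gives $(x_\eta,v_\eta)\in\operatorname{gph}T$ that minimizes
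$$\|v-w\|+\varepsilon\|x-x_\eta\|+\varepsilon\eta\|v-v_\eta\|$$
over $\operatorname{gph}T$, with $\|x_\eta-x_0\|<t$ and $s_\eta:=\|v_\eta-w\|\le\|v_0-w\|$. Since $d(x_0,T^{-1}(w))>2t$, we have $s_\eta>0$.

By the fuzzy sum rule [7, Theorem 2.33], there is a point $(x'_\eta,v'_\eta)\in\operatorname{gph}T$ within distance $\eta$ of $(x_\eta,v_\eta)$, with $\|x_\eta'-x_0\|<t$, that has a Fréchet normal $(z_\eta,-h_\eta)$ satisfying
$$\|z_\eta\|\le\varepsilon+\eta,\qquad\|h_\eta-(v_\eta-w)/s_\eta\|\le(\varepsilon+1)\eta .$$
Thus $w_\eta:=v'_\eta-s_\eta h_\eta\to w$ as $\eta\downarrow0$. The graph of $T$ is sequentially closed in the weak$\times$norm topology, so $d(x_0,T^{-1}(w_\eta))>2t$ for small $\eta$. By Lemma 2.1, $d(x'_\eta,(\partial f)^{-1}(w_\eta))\ge t$. Applying (1.2) to $(s_\eta z_\eta,s_\eta h_\eta)$ gives
$$\kappa\|h_\eta\|^2\omega(t)\le\langle z_\eta,h_\eta\rangle.$$
In the limit $\kappa\omega(t)\le\varepsilon$. This contradiction proves (3.2).

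Let $\delta=\min\{r/4,\kappa\psi(r/8)\}$ and $\|w\|<\delta$. By (3.2) at $(0,0)$, the closed convex set $T^{-1}(w)$ contains a point $x_0$ with $\|x_0\|\le r/4$. Let $y\in T^{-1}(w)$. By (3.2), there are $x_s\in T^{-1}(w+s(y-x_0))$ with $x_s\to x_0$ as $s\downarrow0$. Monotonicity gives $\langle y-x_0,x_s-y\rangle\ge0$, so $y=x_0$. Hence $\Theta$ is single-valued on $B(0,\delta)$, and (3.1) follows from (3.2).

Finally, let $x$ and $v$ be small, with $t:=\|x-\Theta(v)\|>0$. Put $w=v+\kappa\psi(t/4)(x-\Theta(v))/t$. By (3.1), $\|\Theta(w)-\Theta(v)\|\le t/2$. The subgradient inequalities for $\hat f$ at $\Theta(w)$ and $\Theta(v)$ give
$$f_v(x)-f_v(\Theta(v))\ge\langle w-v,x-\Theta(w)\rangle\ge\kappa\psi(t/4)\,t/2\ge2\kappa\varphi(t/4).\qquad\square$$

It follows that $d(x,(\partial f)^{-1}(w))=\|x-\Theta(w)\|$ for small $x$ and $w$. Hence $\hat f$ also satisfies $(H_\psi)$, and $0$ is tilt-stable exactly when $\Theta$ is Lipschitz near $0$. In that case the last step of the proof, with a linear function in place of $\psi$, gives $t^2$-SLWP.

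The next lemma is a form of the tilt stability criterion of Gfrerer and Outrata [4, Theorem 7.9]. It will matter that the normals come with both signs.

**Lemma 3.2.** *Let $g$ be a proper lower semicontinuous convex function on $\mathbb R^n$ whose unique minimizer $0$ is not tilt-stable. Then there are $(x_k,v_k)\to(0,0)$ in $\operatorname{gph}\partial g$, unit vectors $h_k$ and $\varepsilon_k\to0$ such that, at $(x_k,v_k)$, the vector $(h_k,\varepsilon_kh_k)$ is tangent and the vectors $\pm(\varepsilon_kh_k,-h_k)$ are Fréchet normal to $\operatorname{gph}\partial g$.*

*Proof.* The mapping $J=(I+\partial g)^{-1}$ is nonexpansive and is the gradient of a convex function. So for almost every $p$, the derivative $\nabla J(p)$ exists and is symmetric with spectrum in $[0,1]$. Moreover, $p\mapsto(J(p),p-J(p))$ is a bi-Lipschitz parametrization of $\operatorname{gph}\partial g$.

Suppose that $\|\nabla J\|\le1-\varepsilon$ almost everywhere near $0$, for some $\varepsilon>0$. Then $\varepsilon\|x-x'\|\le\|v-v'\|$ for all points $(x,v),(x',v')$ of the graph near $(0,0)$. Since $0$ is the unique minimizer, the sets $(\partial g)^{-1}(v)$ are nonempty for small $v$ and shrink to $0$ as $v\to0$. Thus $0$ would be tilt-stable.

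Hence there are $p_k\to0$ and unit vectors $h_k$ with $\nabla J(p_k)h_k=\sigma_kh_k$ and $\sigma_k\to1$. The tangent cone at the corresponding point of the graph is
$$\{(\nabla J(p_k)u,\ u-\nabla J(p_k)u):u\in\mathbb R^n\}.$$
Both assertions follow with $\varepsilon_k=(1-\sigma_k)/\sigma_k$. □

**Theorem 3.3.** *Let $X=\mathbb R^n$, and assume (A) and $(H_\psi)$ for some convex admissible $\psi$. Then $f$ has quadratic growth at $0$. If the subspace*
$$L:=\{h:\ sh\in\partial f(0)\text{ for all real }s\text{ near }0\}$$
*equals $\{0\}$ or $\mathbb R^n$, then $0$ is tilt-stable. This is the case when $n=1$, and when $f$ is differentiable at $0$.*

*Proof.* By Lemma 2.1 we may assume that $f=\hat f$. Let $P$ be the orthogonal projection onto $L$, and put $g=f+\frac12\|P\cdot\|^2$. We claim that the unique minimizer $0$ of $g$ is tilt-stable.

If not, Lemma 3.2 gives in the limit a unit vector $h$ with $\pm(0,h)\in N(\operatorname{gph}\partial g,(0,0))$. Since $\partial g=\partial f+P$, it follows that $-sPh\in\partial^2f(0,0)(sh)$ for all real $s$. For small $s\ne0$, (1.2) reads
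$$\kappa\,\omega(\|\Theta(-sh)\|)\le-\|Ph\|^2 .$$
Hence $Ph=0$, and $\Theta(-sh)=0$ for all small $s$. The latter means that $h\in L$, so $h=Ph=0$, a contradiction.

Therefore $g(x)\ge c\|x\|^2$ near $0$ for some $c>0$. Since $L$ is finite dimensional, the convex set $\partial f(0)$ contains a closed ball of $L$ with center $0$ and some radius $\rho>0$. Thus
$$f(x)\ge\rho\|Px\|\ge\tfrac12\|Px\|^2$$
near $0$, and so $2f(x)\ge g(x)\ge c\|x\|^2$. If $L=\{0\}$, then $f=g$. If $L=\mathbb R^n$, then $\Theta$ vanishes near $0$. □

For fully amenable functions, tilt stability can fail only if $\psi$ is sufficiently flat.

**Theorem 3.4.** *Let $f$ be as in Lemma 2.2, and suppose that $\limsup_{t\downarrow0}\psi(t)/t^3=\infty$. Then $(H_\psi)$ holds if and only if $0$ is a tilt-stable minimizer of $f$.*

*Proof.* If $0$ is tilt-stable, there is $\sigma>0$ such that $\langle z,h\rangle\ge\sigma\|h\|^2$ for $z\in\partial^2f(x,v)(h)$ and $(x,v)$ near $(0,0)$ [6, Proposition 2.9 and Section 5]. The distance in (1.2) is bounded for small $r$, so $(H_\psi)$ holds.

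Conversely, suppose that $(H_\psi)$ holds and $0$ is not tilt-stable. We shall prove that $\psi(t)=O(t^3)$. Write $K=\partial f(0)$. By Lemma 2.1, $\partial f$ is monotone near $(0,0)$ and $q_{x,v}\ge0$ there.

Call a sequence $(x_k,v_k,h_k)$ *degenerate* if $(x_k,v_k)\to(0,0)$ in $\operatorname{gph}\partial f$, $\|h_k\|=1$ and $q_{x_k,v_k}(h_k)\to0$. Such a sequence exists. Indeed, Lemma 3.2 for $\hat f$ and Lemma 2.2(c) give $\varepsilon_kh_k\in\partial(\frac12q_{x_k,v_k})(h_k)$, and then $q_{x_k,v_k}(h_k)=\varepsilon_k$ by homogeneity.

Let $F_k$ be the face of $\partial f(x_k)$ that contains $v_k$ in its relative interior. Among all degenerate sequences with $\dim F_k$ constant, take one for which this dimension is least. We claim that for some $\alpha>0$ and all large $k$,
$$v_k+\alpha e\in F_k\ \text{ or }\ v_k-\alpha e\in F_k\qquad\text{for every unit vector $e$ parallel to }F_k.\tag{3.3}$$
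Otherwise, along a subsequence, $v_k$ lies between two points $v_k',v_k''$ of the relative boundary of $F_k$, both tending to $0$. The quotient in (2.2) is affine in $v$, so $v\mapsto q_{x_k,v}(h_k)$ is concave on $[v_k',v_k'']$. Its value at one of the endpoints is therefore at most its value at $v_k$. This produces a degenerate sequence with faces of smaller dimension, and (3.3) is proved. We may take $\alpha$ as small as we wish.

Let $E_k$ be the span of $N(\partial f(x_k),v_k)$. As $\partial f(x_k)$ is a polyhedron, $E_k^\perp$ is the subspace parallel to $F_k$. By Lemma 2.2(b), this normal cone is a finite union of closed cones, on each of which $q_{x_k,v_k}$ is a quadratic form. The union of their interiors in $E_k$ is dense in the normal cone. After moving $h_k$ slightly, keeping the sequence degenerate, we may thus assume that
$$q_{x_k,v_k}(h)=\langle M_kh,h\rangle\quad\text{for all }h\in E_k\text{ near }h_k,$$
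with $M_k$ symmetric and $\|M_k\|\le C$. Near $(h_k,M_kh_k)$, the graph of $\partial(\frac12q_{x_k,v_k})$ then coincides with the subspace
$$\{(u,M_ku+u'):u\in E_k,\ u'\in E_k^\perp\}.$$
Every $(M_kh,-h)$ with $h\in E_k$ is orthogonal to this subspace. By Lemma 2.2(c), $M_kh\in\partial^2f(x_k,v_k)(h)$ for all $h\in E_k$.

Pass to a subsequence such that $E_k\to E$, $M_k\to M$ and $h_k\to h_0\in E$. Then $Mh\in\partial^2f(0,0)(h)$ for all $h\in E$. Applying (1.2) to $-h$, we obtain
$$\kappa\|h\|^2\omega(\|\Theta(h)\|)\le\langle Mh,h\rangle\qquad\text{for all small }h\in E.\tag{3.4}$$
Since $\langle Mh_0,h_0\rangle=0$, it follows that $sh_0\in K$ for all small real $s$. Also, the form of $M$ is nonnegative on $E$, so $\langle Mh_0,h\rangle=0$ for all $h\in E$.

We now find a second direction in $E$. We have $x_k\ne0$ for large $k$. Otherwise $h_k\in N(K,v_k)$ along a subsequence, and $\langle h_k,sh_0-v_k\rangle\le0$ would give $s\le0$ in the limit, for a small $s>0$. So we may assume that $x_k/\|x_k\|\to w$. Monotonicity gives $\langle v_k-p,x_k\rangle\ge0$ for small $p\in K$. Since $K$ is convex and contains $0$, we obtain
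$$\langle p,w\rangle\le0\quad\forall p\in K,\qquad\text{and hence}\qquad\langle h_0,w\rangle=0.\tag{3.5}$$

Let $v,v'\in\partial f(x_k)$ be small. By Lemma 2.2(a) there is $p\in K$ with $\|p-v'\|\le C\|x_k\|$. By monotonicity,
$$\langle v-v',x_k\rangle=\langle v-p,x_k\rangle+\langle p-v',x_k\rangle\ge-C\|x_k\|^2 .$$
The same holds with $v$ and $v'$ exchanged. Together with (3.3), this gives $d(x_k,E_k)\le C\|x_k\|^2/\alpha$. Hence $w\in E$.

Fix a small $s>0$, and let $h=sh_0+tw$ with $t>0$ small. By (3.5) and Lemma 2.2(a),
$$t=\langle h,w\rangle\le d(h,K)\le C\|\Theta(h)\| .$$
On the other hand, $\langle Mh,h\rangle=t^2\langle Mw,w\rangle\le Ct^2$. Now (3.4) yields $\kappa s^2\omega(t/C)\le Ct^2$. By (2.1), $\psi(t)=O(t^3)$. □

We turn to the examples. All three use the following test.

**Lemma 3.5.** *Let $\tilde\varphi$ be admissible with $\tilde\varphi\not\preceq\varphi$. There is a positive sequence $s_j\to0$ with the following property. Let $(t_k)$ be a subsequence of $(s_j)$ and let $f$ be convex. Suppose that there are $(x_k,v_k)\to(0,0)$ in $\operatorname{gph}\partial f$ and points $y_k$ with*
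$$\|y_k-x_k\|=t_k,\qquad f_{v_k}(y_k)-f_{v_k}(x_k)\le3t_k^2\,\omega(16t_k).\tag{3.6}$$
*Then $f$ does not have $\tilde\varphi$-SLWP at $0$. If moreover $x_k=v_k=0$ for all $k$, then $f$ does not have $\tilde\varphi$-growth at $0$.*

*Proof.* Choose $0<\tau_j<j^{-2}$ with $\tilde\varphi(\tau_j)>18j\,\varphi(18j\tau_j)$, and put $s_j=j\tau_j$. By (2.1),
$$\tilde\varphi(s_j/j)>j\,s_j^2\,\omega(16s_j).$$
Since $x_k$ minimizes $f_{v_k}$, inequality (1.1) for $\tilde\varphi$ would force $\Theta(v_k)=x_k$ for large $k$. It would then give $\tilde\varphi(\kappa t_k)\le3\tau t_k^2\omega(16t_k)$, which is false for large $k$. The same argument applies to growth. □

**Lemma 3.6.** *Suppose that $\psi(t)=O(t^3)$. Let $\beta,\gamma$ be nonnegative $C^2$ functions on $\mathbb R$ with $\beta(0)=\beta''(0)=\gamma(0)=0$, and put $\mu=\beta+|\beta'|$. Suppose that*
$$\omega(12\mu(b))=O(\gamma(b))\qquad(b\to0).\tag{3.7}$$
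*Define*
$$f(a,b)=b^2+\gamma(b)a^2+\max\{|a|-\beta(b),0\}$$
*on a sufficiently small closed disc $Q$ centered at $0$, and $f=+\infty$ elsewhere. Then on $Q$ the function $f$ is the maximum of three convex functions, each as smooth as $\beta$ and $\gamma$, and $f$ satisfies $(H_\psi)$.*

*Proof.* Let $|\gamma''|\le C$ near $0$. Taylor's formula at $b$, with the step $-\gamma'(b)/C$, gives Glaeser's classical inequality $\gamma'(b)^2\le2C\gamma(b)$ for small $b$. Hence the second derivative of $b^2+\gamma(b)a^2$ in a direction $h=(h_1,h_2)$ satisfies
$$2\gamma h_1^2+4a\gamma'h_1h_2+(2+a^2\gamma'')h_2^2\ \ge\ \gamma h_1^2+(2-9Ca^2)h_2^2 .$$
The three pieces of $f$ are obtained by adding $0$ and $\pm a-\beta(b)$ to $b^2+\gamma(b)a^2$. If $Q$ is small, each has second derivative at least $\gamma(b)h_1^2+h_2^2$. In particular, each is convex.

Let $x=(a,b)$ be interior to $Q$, and let $\varepsilon>0$. Near $x$, the function $f$ remains convex after subtraction of the quadratic form with Hessian $\operatorname{diag}(\gamma(b)-\varepsilon,1)$. Letting $\varepsilon\downarrow0$, we get
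$$\langle z,h\rangle\ge\gamma(b)h_1^2+h_2^2\qquad\forall v\in\partial f(x),\ z\in\partial^2f(x,v)(h).\tag{3.8}$$

Shrink $Q$ so that $\mu$ is $1$-Lipschitz and $|\gamma'|\beta\le1$ there. Let $v=(u,y)\in\partial f(x)$ with $|u|<1$. Then $|a|\le\beta(b)$, and $y=2b+\gamma'(b)a^2-\sigma\beta'(b)$ for some $\sigma\in[0,1]$. Hence
$$|a|\le\mu(b),\qquad|y-2b|\le\mu(b).\tag{3.9}$$

Since $0$ is the unique minimizer of $f$, for small $v$ and $h$ there is $x'=(a',b')\in(\partial f)^{-1}(v-h)$ interior to $Q$. By (3.9) at both points,
$$2|b-b'|\le|h_2|+\mu(b)+\mu(b')\le|h_2|+2\mu(b)+|b-b'| .$$
Thus $|b-b'|\le|h_2|+2\mu(b)$ and $|a-a'|\le|h_2|+4\mu(b)$. Consequently
$$\|x-x'\|\le\max\{4|h_2|,12\mu(b)\}.$$
By (2.1), $\omega(t)=O(t^2)$. Together with (3.7), this gives a constant $C'$ such that, for small $x$, $v$ and $h$,
$$\|h\|^2\omega(\|x-x'\|)\le C'\|h\|^2\big(h_2^2+\gamma(b)\big)\le2C'\big(\gamma(b)h_1^2+h_2^2\big).$$
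Comparison with (3.8) proves $(H_\psi)$. □

For the function of Lemma 3.6 and small $b$, we have
$$v:=(0,2b)\in\partial f(0,b),\qquad f_v(\beta(b),b)-f_v(0,b)=\gamma(b)\beta(b)^2.\tag{3.10}$$

**Theorem 3.7.** *Suppose that $\psi(t)=O(t^3)$, and let $\tilde\varphi\not\preceq\varphi$ be admissible. There is a proper lower semicontinuous convex function on $\mathbb R^2$ that is the maximum of three $C^\infty$ convex functions near $0$, satisfies $(H_\psi)$, and does not have $\tilde\varphi$-SLWP at $0$.*

*Proof.* Let $b_k=2^{-k}$. Choose $C^\infty$ functions $\chi_k,\eta_k,\zeta_k$ with values in $[0,1]$ and supports in the disjoint intervals $(0.9b_k,1.1b_k)$, such that

- $\chi_k=1$ near $b_k$;
- $\eta_k=1$ on $\operatorname{supp}\chi_k$;
- $\zeta_k=1$ on $\operatorname{supp}\chi_k'$, and $\zeta_k(b_k)=0$.

Put $m_k=1+\max|\chi_k'|$ and
$$\beta=\sum_kt_k\chi_k,\qquad\gamma=\sum_k\big(\omega(12t_k)\eta_k+\omega(12m_kt_k)\zeta_k\big).$$
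Take the subsequence $(t_k)$ in Lemma 3.5 so that the $k$-th term of each series has $C^k$ norm at most $2^{-k}$. This is possible because $\omega(0+)=0$. Then $\beta$ and $\gamma$ are $C^\infty$ and vanish to infinite order at $0$.

On the $k$-th interval we have $\mu\le m_kt_k$. Moreover, $\mu\le t_k$ outside $\operatorname{supp}\chi_k'$, and $\mu=0$ outside $\operatorname{supp}\chi_k$. Hence $\omega(12\mu)\le\gamma$, and Lemma 3.6 applies. Since $\beta(b_k)=t_k$ and $\gamma(b_k)=\omega(12t_k)$, formula (3.10) gives (3.6) for large $k$. □

For powers, polynomial data come arbitrarily close to the optimal exponent. Let $\psi(t)=t^p$ with $p\ge3$, let $m\ge4$ be even, and let $l$ be the largest even integer not exceeding $(m-1)(p-1)$. By Lemma 3.6,
$$f(a,b)=b^2+a^2b^{l}+\max\{|a|-b^m,0\}$$
satisfies $(H_\psi)$. By (3.10), it does not have $t^q$-SLWP for any $q<2+l/m$, and $2+l/m\to p+1$ as $m\to\infty$. For instance, $b^2+a^2b^6+\max\{|a|-b^4,0\}$ satisfies $(H_\psi)$ with $\psi(t)=t^3$ and is not tilt-stable.

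For general $\psi$, Theorem 3.4 rules out examples of this kind, so we construct the conjugate function instead. Given a convex $C^1$ function $g$ on $B(0,3/4)\subset X$ with $g(0)=0$, $\nabla g(0)=0$ and $\|\nabla g\|\le1$, put
$$f(x):=\sup_{\|v\|\le1/2}\big(\langle v,x\rangle-g(v)\big).\tag{3.11}$$
Then $f$ is convex and Lipschitz, and $(\partial f)^{-1}(v)=\{\nabla g(v)\}$ for $\|v\|<1/2$.

Suppose that $v,v'\in B(0,1/2)$, and that $x=\nabla g(v)$ and $x'=\nabla g(v')$ are at distance at least $t>0$. We have $f_v(x')-f_v(x)\le\langle v'-v,x'-x\rangle$. By convexity, the point $y\in[x,x']$ with $\|y-x\|=t$ satisfies
$$f_v(y)-f_v(x)\le t\|v'-v\|.\tag{3.12}$$

**Lemma 3.8.** *In this setting, let $\|v\|<1/4$, let $g$ be $C^2$ near $v$, and put $A=\nabla^2g(v)$. Suppose that either $\|A\|\le1$, or there are a unit vector $e$ and numbers $\delta\in(0,1]$ and $t>0$, with $\omega(16t)\le1$, such that*

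(i) $A\le\dfrac2{\omega(16t)}\,e\otimes e+\delta^2I$;

(ii) *$\|\nabla g(v-h)-\nabla g(v)\|\le8t$ whenever $\|h\|<1/4$ and $d(h,\mathbb Re)\le\delta$.*

*Then for $z\in\partial^2f(\nabla g(v),v)(h)$ with $\|h\|<1/4$,*
$$\|h\|^2\,\omega\big(2\|\nabla g(v-h)-\nabla g(v)\|\big)\le(3+\omega(4))\langle z,h\rangle.\tag{3.13}$$
*Under (i) we also have $d(h,\mathbb Re)^2\le\delta^2\langle z,h\rangle$, with no restriction on $\|h\|$.*

*Proof.* Since $\nabla g$ is $C^1$ near $v$, the relation $z\in\partial^2f(\nabla g(v),v)(h)$ means that $h=Az$. The left side of (3.13) is at most $\omega(4)\|h\|^2$, so (3.13) holds whenever $\langle z,h\rangle\ge\|h\|^2$. This covers the case $\|A\|\le1$.

Let $D$ be the right side of (i). From $0\le A\le D$ we get $AD^{-1}A\le A$. Therefore
$$\langle z,h\rangle\ge\langle D^{-1}h,h\rangle\ge\max\Big\{\frac{d(h,\mathbb Re)^2}{\delta^2},\ \frac{\omega(16t)}3\|h\|^2\Big\}.$$
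If $d(h,\mathbb Re)>\delta$, then $\langle z,h\rangle\ge1\ge\|h\|^2$. Otherwise (3.13) follows from (ii). □

The last two examples share a building block. Fix a convex function $\Phi\in C^\infty(\mathbb R)$ such that $\Phi(\tau)=\max\{\tau,0\}$ for $|\tau|\ge1$, $\Phi''$ is even, and $\Phi''\le1$. Then $0\le\Phi'\le1$ and $0\le\Phi(\tau)-\tau\Phi'(\tau)\le\frac12$. For $\lambda\in(0,1]$, $u\in\mathbb R$ and $y$ in a Hilbert space, put
$$W_\lambda(u,y):=S\,\Phi(u/S),\qquad S:=\lambda+\|y\|^2 .$$
Thus $W_\lambda=0$ for $u\le-S$, $W_\lambda=u$ for $u\ge S$, and $0\le W_\lambda\le|u|+S/2$.

With $\tau=u/S$, the gradient of $W_\lambda$ is $(\Phi',2(\Phi-\tau\Phi')y)$. It has norm at most $2$ when $\|y\|\le1$. The second derivative in a direction $(\dot u,\dot y)$ is
$$\frac{\Phi''(\tau)}S\big(\dot u-2\tau\langle y,\dot y\rangle\big)^2+2(\Phi-\tau\Phi')\|\dot y\|^2\ \in\ \Big[0,\ \frac{2\dot u^2}S+9\|\dot y\|^2\Big].\tag{3.14}$$
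So $W_\lambda$ is convex, and its curvature can be large only near $y=0$ and only in the direction of $u$.

Both examples have the form $g=\sum_{k\ge1}g_k$ and are needed only when $\omega(0)=0$. In each there are numbers $C_k\ge9$ and $\delta_k\in(0,1]$, with $\delta_k$ nonincreasing, that are known before $t_k$ is chosen. We put $t_0=1$ and choose the subsequence $(t_k)$ in Lemma 3.5 inductively so that
$$\omega(16t_k)\le1,\qquad C_kt_k\le2^{-k-1}\min\{\delta_k^2,t_{k-1}\}.$$
Then $t_k$ and $\lambda_k:=t_k\omega(16t_k)\in(0,1]$ decrease to $0$, and
$$\sum_jC_jt_j\le1,\qquad\sum_{j>k}C_jt_j\le t_k,\qquad9t_k+\sum_{j>k}C_jt_j\le\delta_k^2.\tag{3.15}$$

**Theorem 3.9.** *For every convex admissible $\psi$ and every admissible $\tilde\varphi\not\preceq\varphi$, there is a finite convex function on $\mathbb R^2$ that satisfies $(H_\psi)$ and does not have $\tilde\varphi$-SLWP at $0$.*

*Proof.* If $\omega(0)>0$, then $\varphi(t)\ge\omega(0)t^2/2$, and $f(x)=\|x\|^2$ will do. Let $\omega(0)=0$. Put $c_k=4^{-k}$ and $\delta_k=c_k/20$. For $v=(u,y)\in B(0,3/4)$ define
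$$g_k(v)=t_k\,\Phi\Big(W_{\lambda_k}(u,y-c_k)+2+\frac{10(y-c_k)}{c_k}\Big).$$
This function is convex. Since $0\le W_{\lambda_k}\le2$ here, it has the following properties, with $C_k=(2+10/c_k)^2+9/\delta_k^2$.

- It vanishes for $y\le c_k/2$.
- For $|y-c_k|\le2\delta_k$, it differs from $t_kW_{\lambda_k}(u,y-c_k)$ by an affine function.
- We have $\|\nabla g_k\|\le C_kt_k$ everywhere, and $\|\nabla^2g_k\|\le C_kt_k$ for $|y-c_k|\ge\delta_k$.

By (3.15), $g=\sum g_k$ is convex and $C^1$, with $\|\nabla g\|\le1$. It vanishes for $y\le0$ and is $C^2$ where $y\ne0$. Define $f$ by (3.11).

We first verify (3.13) for all Fréchet normals $(z,-h)$ at $(\nabla g(v),v)$, where $\|v\|,\|h\|<1/4$. The strips $|y-c_k|<\delta_k$ are disjoint. If $y\ne0$ and $v$ lies in none of them, then $\|\nabla^2g(v)\|\le1$ and Lemma 3.8 applies.

Suppose that $v$ lies in the $k$-th strip. The functions $g_j$ with $j<k$ vanish on the wider strip $|y-c_k|<2\delta_k$. Hence (3.14) and (3.15) give condition (i) of Lemma 3.8, with $e=(1,0)$, $t=t_k$ and $\delta=\delta_k$. If $|h_2|\le\delta_k$, then $v-h$ lies in the wider strip, and
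$$\|\nabla g(v-h)-\nabla g(v)\|\le4t_k+2\sum_{j>k}C_jt_j\le8t_k .$$
This is condition (ii).

Suppose that $y=0$. A Fréchet normal satisfies
$$\langle z,\nabla g(v')\rangle-\langle h,v'-v\rangle\le o\big(\|\nabla g(v')\|+\|v'-v\|\big)\qquad(v'\to v).\tag{3.16}$$
Points $v'$ of the closed lower half-plane give $h_1=0$ and $h_2\le0$. At $v'=(u,c_k/2)$ we have $\|\nabla g(v')\|\le\delta_k^2=o(c_k)$, which gives $h_2\ge0$. So $h=0$, and (3.13) is trivial.

If nonnegative numbers $d_i$ tend to $d$, then $\omega(2d_i)\ge\omega(d)$ for large $i$. Passing to the limit in (3.13) therefore gives (1.2) for all limiting normals, with $r=1/4$ and $\kappa=1/(3+\omega(4))$.

Finally, take $v_k=(-\lambda_k,c_k)$ and $v'_k=(\lambda_k,c_k)$. From $v_k$ to $v_k'$, the derivative $\partial g_k/\partial u$ increases by $t_k$. No $\partial g_j/\partial u$ decreases, by convexity. Thus $\|\nabla g(v_k')-\nabla g(v_k)\|\ge t_k$, and (3.12) gives (3.6). □

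By Theorem 3.3, this function still grows quadratically at $0$. In infinite dimensions each $g_k$ can use a new direction, and this allows all the regions of large curvature to be placed close to the origin.

**Theorem 3.10.** *For every convex admissible $\psi$ and every admissible $\tilde\varphi\not\preceq\varphi$, there is a continuous convex function on $\ell^2$ that satisfies $(H_\psi)$ and does not have $\tilde\varphi$-growth at $0$.*

*Proof.* As before, we may assume that $\omega(0)=0$. Let $(e_k)$ be the standard basis, and let $P_k$ be the orthogonal projection onto the span of $e_1,\dots,e_k$, with $P_0=0$. Put $\lambda_0=1$, $\delta_k=\lambda_{k-1}/4$ and $C_k=9/\delta_k^2$. For $\|v\|<3/4$ define
$$g_k(v)=t_k\,W_{\lambda_k}\big(\langle v,e_k\rangle-2\lambda_k,\ P_{k-1}v\big).$$
This function is convex, and $\|\nabla g_k\|\le2t_k$. By (3.14), $\|\nabla^2g_k(v)\|\le C_kt_k$ when $\|P_{k-1}v\|\ge\delta_k$.

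Also, $g_k(v)=0$ when $\langle v,e_k\rangle+\|P_{k-1}v\|^2\le\lambda_k$, and in particular when $\|P_kv\|\le\lambda_k/2$. Therefore
$$g_1=\dots=g_{k-1}=0\quad\text{on }\{v:\|P_{k-1}v\|<2\delta_k\}.\tag{3.17}$$
By (3.15), $g=\sum g_k$ is convex and $C^1$, with $g(0)=0$, $\nabla g(0)=0$ and $\|\nabla g\|\le1$. Define $f$ by (3.11).

Let $0<\|v\|<1/4$. For all large $j$, the inequality $\|P_{j-1}v'\|\ge\delta_j$ holds for all $v'$ in a fixed neighborhood of $v$. So $g$ is $C^2$ near $v$, and there is a largest index $k=k(v)$ with $\|P_{k-1}v\|<\delta_k$.

By (3.14), (3.15) and (3.17), condition (i) of Lemma 3.8 holds with $e=e_k$, $t=t_k$ and $\delta=\delta_k$. If $d(h,\mathbb Re_k)\le\delta_k$, then $\|P_{k-1}(v-h)\|<2\delta_k$. Hence only the terms with $j\ge k$ contribute to $\nabla g(v)$ and $\nabla g(v-h)$, and (ii) follows from (3.15). Thus (1.2) holds at $(\nabla g(v),v)$, with $r=1/4$ and $\kappa=1/(3+\omega(4))$.

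At $(0,0)$ we show that every limiting normal $(z,-h)$ has $h=0$, so that (1.2) is trivial there. For $\|v'\|\le\delta_k$, (3.15) and (3.17) give $\|\nabla g(v')\|\le\delta_k^2$. If a Fréchet normal at $(0,0)$ had $h\ne0$, the points $v'=-\delta_kh/\|h\|$ would violate (3.16).

It remains to consider a weak limit $(z,-h)$ of Fréchet normals $(z_i,-h_i)$ at $(\nabla g(v_i),v_i)$, where $0\ne v_i\to0$. Then $k_i:=k(v_i)\to\infty$. The normals are bounded, so Lemma 3.8 gives
$$d(h_i,\mathbb Re_{k_i})^2\le\delta_{k_i}^2\langle z_i,h_i\rangle\to0 .$$
Since $e_k\to0$ weakly, we get $h=0$. This proves $(H_\psi)$.

Finally, from $0$ to $3\lambda_ke_k$ the derivative of $g_k$ in the direction $e_k$ increases by $t_k$, and that of no other term decreases. Thus $\|\nabla g(3\lambda_ke_k)\|\ge t_k$. Now (3.12) gives (3.6) with $x_k=v_k=0$. □

Each example extends to a larger space $X\oplus X'$ by adding a norm of the second component. We use the $\ell^1$ norm if $X'$ is finite dimensional, which preserves full amenability, and the Hilbert norm otherwise. Near the origin, the new graph is the product of $\operatorname{gph}\partial f$ and $\{0\}\times X'$. Hence the $X'$-component of $h$ in (1.2) vanishes, and $(H_\psi)$ persists.

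The function $\|x\|^2$ satisfies every $(H_\psi)$ and grows only quadratically. Combining this with Proposition 3.1 and Theorems 3.3, 3.4, 3.7, 3.9 and 3.10, we obtain the following description of the Hölder case.

**Corollary 3.11.** *Let $\psi(t)=t^p$ with $p\ge1$. For each class of functions satisfying (A) below, the table gives the least $q$ such that $(H_\psi)$ implies $t^q$-SLWP, respectively $t^q$-growth, throughout the class.*

| Class | $t^q$-SLWP | $t^q$-growth |
|---|:-:|:-:|
| all functions on $\mathbb R$ | $2$ | $2$ |
| fully amenable functions on $\mathbb R^n$, $n\ge2$, when $p<3$ | $2$ | $2$ |
| fully amenable functions on $\mathbb R^n$, $n\ge2$, when $p\ge3$ | $p+1$ | $2$ |
| all functions, or all convex functions, on $\mathbb R^n$, $n\ge2$ | $p+1$ | $2$ |
| convex functions on an infinite dimensional Hilbert space | $p+1$ | $p+1$ |

For $p=1$ every entry equals $2$, in agreement with the characterizations of tilt stability in [8, 9].
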